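# Target Enclosing with Switching Links: Rigidity Maintenance and Collision Avoidance at a Sensing Range Independent of Team Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether a team that keeps its sensing graph rigid and avoids collisions can always reach a desired formation, when links may be created and dropped. We first consider planar teams of at least four members with a common collision threshold. We prove that the collision-free configurations with a generically rigid sensing graph form a path-connected set once the sensing range exceeds an absolute multiple of the threshold. The multiple, which we do not compute, is independent of the team size. The paths are infinitesimally rigid except at finitely many instants. We next allow pair-dependent thresholds and teams of at least $d+2$ members in any dimension $d\ge2$. Infinitesimal rigidity can then be kept at every instant, provided that both end configurations have it at a range reduced by a fixed multiple of the largest threshold. For pair-dependent thresholds this margin cannot be dropped: we construct planar deadlocks at arbitrarily large sensing ranges. A tracking law converts the paths into safe enclosing maneuvers for unicycles around a slower target.

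## I. Introduction

In target enclosing, a multi-agent system (MAS) must take up a prescribed pattern around a moving target without collisions or loss of contact. Zheng, Hao and Liu [1] treated this task as a distance-based formation problem. They made the target an uncontrolled vertex of a Henneberg fan and, following the prescribed performance approach of [2], confined each edge length to a funnel that preserves infinitesimal rigidity. Their result assumes small initial errors. Some restriction is unavoidable with fixed links, because no triangle of the fan can reverse its orientation while the fan stays infinitesimally rigid. They left enclosing with a changing graph as future work.

Controllers that allow the graph to change have been studied extensively. Global connectivity can be preserved with barrier functions [3]. Rigidity can be monitored combinatorially [4] or maintained through a rigidity eigenvalue [5]. More recently, barrier functions have been used to preserve or acquire rigid sensing graphs [6], [7]. Keeping a team safe does not, however, show that its goal is reachable. If the safe set is disconnected, some goals are beyond every controller. Universal reconfiguration is known for connected sets of squares on a grid [8], [9]. To our knowledge, there is no corresponding theorem for rigid sensing graphs and agents of positive size.

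This question entails three difficulties. *First*, point agents could shrink until all of them sense one another, but $n$ planar agents of size $\delta$ would need a range of order $\delta\sqrt n$ to do so. *Second*, a minimally rigid framework is singular on a hypersurface, which cannot be avoided by perturbing a path. *Third*, links at full stretch can pull agents into a jammed cluster. The contributions are as follows.

- For a common threshold $\delta$ in the plane, a sensing range $R\ge\kappa\delta$ removes every deadlock, where $\kappa$ is an absolute constant. Any collision-free configuration of $n\ge4$ members with a generically rigid sensing graph can reach any other through such configurations (Theorem 2).
- In $\mathbb R^d$, with $n\ge d+2$ and arbitrary thresholds at most $\delta$, an additive range margin $\kappa_d\delta$ at the two endpoints suffices to keep infinitesimal rigidity throughout (Theorem 1).
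- Without a margin, pair-dependent thresholds can cause a deadlock at every range $R>4\delta$ (Theorem 4).

Under the hypotheses of either positive result, planar unicycles can safely enclose a slower target by tracking a centrally planned path (Theorem 3). No closeness to the desired pattern is needed.

Several tools are borrowed. Equilibrium stresses as obstructions to motion are used in [10], [11]. Moving objects in the order of a coordinate goes back to [12], and relocating modules to a line appears in [8]. Lemma 4 is in the spirit of body-and-hinge rigidity [13]. The perturbation argument in Section VI follows the theory of locked linkages [14]. The tracking law uses the offset point of [15].

*Notations:* A configuration is a list $p=(p_0,\dots,p_N)$ of $n=N+1$ points in $\mathbb R^d$, $d\ge2$. It is in *general position* if any $d+1$ or fewer points are affinely independent. The graph $\mathcal G_s(p)$ joins all pairs at distance less than $s$. The symbol $O(1)$ denotes a quantity bounded in terms of $d$ alone.

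Sections II and III give the preliminaries and the problem. Section IV presents two maneuvers and the control laws. Section V proves the positive results, Section VI constructs the deadlock, and Section VII concludes.

## II. Preliminaries

### A. Rigid Graph Theory

The facts in this subsection and Lemma 1 are standard [13], [16].

A *flex* of a framework $(\mathcal G,p)$ is a list of velocities $u_i$ with $\langle p_i-p_j,u_i-u_j\rangle=0$ on every edge. The matrix of this linear system is the rigidity matrix. A *trivial motion* is a field $x\mapsto Sx+b$ with $S$ skew-symmetric. For $n\ge d+1$, the framework is *infinitesimally rigid* (IR) if its rigidity matrix has rank $dn-d(d+1)/2$. Equivalently, its points affinely span $\mathbb R^d$ and every flex is the restriction of a trivial motion. We call $p$ *$s$-rigid* if $(\mathcal G_s(p),p)$ is IR. This is an open condition.

A graph is *rigid* if its frameworks at generic positions are IR. Independence, span and rank of edges refer to the rows of the rigidity matrix at generic positions. In the plane, the complete graph on $k\ge2$ vertices has rank $2k-3$, and its bases are called *Laman graphs*.

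### B. Useful Lemmas

**Lemma 1.**

(a) A trivial motion that vanishes at $d$ affinely independent points is zero. Every flex of a complete framework that is affinely spanning or in general position is trivial.

(b) In an IR framework, each vertex together with its neighbors affinely spans $\mathbb R^d$.

(c) (Vertex addition.) Adding a vertex whose edge vectors span $\mathbb R^d$ preserves IR.

**Lemma 2** (Roth and Whiteley [17]). Let the edges of an IR framework be divided into struts and cables. Suppose that strictly positive compressions on all struts and strictly positive tensions on all cables are in equilibrium at every vertex. Then every sufficiently close configuration in which no strut is shorter and no cable is longer is congruent to the given one.

**Lemma 3** (Gordan's alternative). For finitely many linear functionals, either some vector makes all of them positive, or a nontrivial nonnegative combination of them is zero.

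## III. Problem Formulation

### A. Connectivity Maintenance and Collision-Free Constraints

Each pair of vertices has a collision threshold $\delta_{ij}\in(0,\delta]$. A configuration is *collision-free* if $\|p_i-p_j\|>\delta_{ij}$ for all pairs. For a sensing range $R$, define the safe sets

$$
\begin{aligned}
\mathcal S&=\{p:\ p\text{ is collision-free and }\mathcal G_R(p)\text{ is rigid}\},\\
\mathcal S_{IR}&=\{p:\ p\text{ is collision-free and }R\text{-rigid}\}\subset\mathcal S .
\end{aligned}
$$

Both sets are open and invariant under translations.

### B. Target Enclosing Requirements

For the control problem, let $d=2$ and $N\ge3$. Vertex $0$ is the target, and the other vertices are unicycles:

$$
\dot p_0=v_0,\qquad \dot p_i=v_ib_i,\qquad \dot\theta_i=w_i,\qquad b_i=(\cos\theta_i,\sin\theta_i)^T. \tag{1}
$$

The target velocity is unknown and satisfies $\|v_0\|\le\bar v_0$. A *pattern* $q^*$ places the target at the origin and the agents on a circle around it, with consecutive separation angles in $(0,\pi)$.

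**Problem 1.** Given a pattern $q^*$, a speed limit $V>\bar v_0$ and a safe set $\mathcal D\in\{\mathcal S,\mathcal S_{IR}\}$, find control laws such that

1. $p(t)\in\mathcal D$ and $|v_i(t)|\le V$ for all $t\ge0$;
2. after a finite time, $\|p_i-p_0-q_i^*\|\le2\ell(t)$, where $\ell$ is a performance function that may be chosen to tend to zero.

**Remark 1.** A rigid graph on at least three vertices is 2-connected. In either safe set the agents therefore stay connected without relaying through the target, and at least two of them sense it. The agents need not all sense the target, as they do in [1].

## IV. Formation Maneuvers and Control Laws

### A. Moving Groups Within Their Affine Hulls

Suppose that the vertices are partitioned into groups. The *completion* of a graph joins all pairs within a group. It also joins all pairs between two groups whenever the graph has an edge between them.

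**Lemma 4.** Let $\mathcal H$ be a completion. Suppose that each group is affinely independent in both $p$ and $p'$, with the same affine hull. Then $(\mathcal H,p)$ is IR if and only if $(\mathcal H,p')$ is IR.

*Proof.* Velocities on a group $C$ correspond bijectively to affine maps $f_C:F_C\to\mathbb R^d$ on its hull $F_C$. Let $C,C'$ be equal or joined, and take $x\in F_C$ and $y\in F_{C'}$. There are coefficients $c_i$ on $C\cup C'$, with sum zero, such that $x-y=\sum c_ip_i$ and $f_C(x)-f_{C'}(y)=\sum c_iu_i$. Hence

$$
\langle x-y,f_C(x)-f_{C'}(y)\rangle=-\tfrac12\sum_{i,j}c_ic_j\langle p_i-p_j,u_i-u_j\rangle .
$$

The flexes are thus exactly the families $(f_C)$ for which the left side vanishes for all such $C,C',x,y$. This description depends only on the hulls, so the two rigidity matrices have the same rank. ∎

### B. Reconfiguration of Loose Teams

Call $p$ *$\sigma$-loose* if all its distances exceed $2$ and $\mathcal G_\sigma(p)$ is connected.

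**Lemma 5.** Let $n\ge d+2$ and $\sigma\ge7$. Any two $\sigma$-loose configurations in general position are joined by a path of $(d+1)\sigma$-rigid configurations whose distances all exceed $1$.

*Proof.* Let $\mathcal U$ be the open set where all distances exceed $1$ and $\mathcal G_\sigma$ is connected. We first join the loose configurations within $\mathcal U$.

If $Y$ is a loose point set, then $\{y:1<\operatorname{dist}(y,Y)<\sigma\}$ is connected. Indeed, it is a connected union of open balls from which disjoint closed unit balls have been removed. A vertex of a loose configuration whose deletion leaves $\mathcal G_\sigma$ connected can therefore travel anywhere in this set, with $Y$ the other vertices.

Root a spanning tree at a vertex $o$ with the largest first coordinate. Repeatedly move a non-root leaf of the remaining tree to the next of the sites $o+(3k,0,\dots,0)$, $k=1,2,\dots$. This produces a line with spacing $3$. Two consecutive vertices can be exchanged by a half-turn about their midpoint, and the line can be translated. Hence all loose configurations lie in one component of $\mathcal U$.

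Let $\mathcal Z$ be the set where some $d+2$ points lie in a hyperplane. It is algebraic of codimension two, so its removal does not disconnect this component.

It remains to show that each $p\in\mathcal U\setminus\mathcal Z$ is $(d+1)\sigma$-rigid. Any $d+2$ vertices that are connected in $\mathcal G_\sigma$ form an affinely spanning clique of $\mathcal G_{(d+1)\sigma}$. Start from one such set and add vertices so that the current set stays connected in $\mathcal G_\sigma$. Each new vertex forms such a clique with $d+1$ earlier ones, so Lemma 1(c) applies. ∎

### C. Linear and Angular Velocity Control Laws

Suppose that $p(0)$ and $q^*$ lie in the same component of $\mathcal D$. Then $\mathcal D$ contains a polygonal path $q(t)$ with $q_0\equiv0$, with $q_i(0)=p_i(0)-p_0(0)$, and with $q(t)=q^*$ after a finite time. Put $a=(V-\bar v_0)/4$, and traverse the path slowly enough that $\|\dot q_i\|\le a$.

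By compactness, there is $\varepsilon>0$ such that displacing each vertex by at most $\varepsilon$ keeps every configuration of the path in $\mathcal D$. Choose a positive nonincreasing $C^1$ function $\ell$ with $\ell(0)\le\varepsilon/2$ and $|\dot\ell|\le a$. With $b_i^\perp=(-\sin\theta_i,\cos\theta_i)^T$, the control laws are

$$
z_i=p_0+q_i-p_i-\ell b_i,\qquad v_i=\frac V\ell\langle b_i,z_i\rangle,\qquad w_i=\frac V{\ell^2}\langle b_i^\perp,z_i\rangle . \tag{2}
$$

**Remark 2.** The path is planned once, from the whole initial shape. Afterwards, agent $i$ needs a common frame and clock, its own heading, and $p_0-p_i$. The last quantity is a sum of relative positions along the current graph. The target velocity is not used.

## V. Analysis of the Safe Sets and the Closed-Loop System

### A. Preservation of Infinitesimal Rigidity with an Additive Margin

**Theorem 1.** For each $d\ge2$ there is a constant $\kappa_d$ with the following property. Let $n\ge d+2$, $s>0$ and $\delta_{ij}\in(0,\delta]$. Any two collision-free $s$-rigid configurations in $\mathbb R^d$ are joined by a path of collision-free $(s+\kappa_d\delta)$-rigid configurations.

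*Proof.* Scale so that $\delta=1$, and put $\tau=10(d+1)$. We move a given configuration to a loose one, through collision-free $(s+O(1))$-rigid configurations. By openness, we may start in general position.

*Step 1: Isolated groups.* An *island* is a nonempty set $C$ of at most $d$ vertices such that

$$
\operatorname{diam}C\le2^d\tau,\qquad \operatorname{dist}(C,\text{other vertices})>\operatorname{diam}C+\tau .
$$

Two islands $C,C'$ are nested or disjoint. Otherwise, take $z\in C\cap C'$, $x\in C\setminus C'$ and $y\in C'\setminus C$. Then $\|z-y\|>\|z-x\|$ and $\|z-x\|>\|z-y\|$. We keep only the maximal islands and choose a *base* vertex in each.

Call a vertex *crowded* if it lies in no island. Each crowded vertex has $d+1$ vertices, itself included, within distance $2^d\tau$. To see this, start from its singleton and repeatedly add the nearest outside vertex. While the set has $k\le d$ vertices and diameter $D\le(2^{k-1}-1)\tau$, it is not an island, so the next diameter is at most $2D+\tau$.

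One island at a time, deform $C$ into a regular simplex of side $3$, keeping its base and affine hull fixed. Let the columns of $E$ be the vectors from the base to the other vertices of $C$. Interpolate linearly from $\Gamma_0=E^TE$ to the Gram matrix $\Gamma_1$ of the simplex, and use the columns of $E\Gamma_0^{-1/2}\Gamma_t^{1/2}$.

The island stays affinely independent. Its squared distances vary linearly, so it has no internal collision. It stays within $\max\{\operatorname{diam}C,3\}$ of its base, and hence more than $\tau-6$ from all other vertices.

Take the islands and the crowded singletons as groups. By Lemma 4, the completion $\mathcal G$ of the initial graph $\mathcal G_s$ remains IR. Its edges are shorter than $s+O(1)$. After a small perturbation into general position, the following hold.

- Each island lies within distance less than $4$ of its base, and all island vertices are more than $2$ apart.
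- Each base is more than $\tau$ from the other bases and from every crowded vertex.
- Each crowded vertex has $d+1$ vertices within distance $O(1)$.

Call the present position $p_i$ the *home* of vertex $i$.

*Step 2: Spreading the crowded vertices.* Declare the island vertices *settled*. Move the crowded vertices one at a time, in order of nonincreasing height, where height means the last coordinate.

The moving vertex follows the upward ray from its home. It stops at the first point that is at least $7$ above its home and at least $\tau+1$ from every settled vertex. It then moves by less than $1$ to restore general position, and becomes settled.

Settled vertices are more than $2$ apart. The closed balls of some radius in $(1,3/2)$ around them are therefore disjoint. Whenever the ray enters such a ball, the moving vertex goes around it on the boundary sphere.

No collision occurs. Previously moved vertices are at least $6$ above the home of the moving vertex, and island vertices are more than $\tau-4$ from that home. Thus the first $4$ units of the ray meet no ball. Along them, the distance to every unmoved crowded vertex increases. Afterwards the moving vertex is more than $1$ above all unmoved crowded vertices, even on a detour.

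Put $h=2d(\tau+1)$. From $7$ above the home up to the stopping point, the ray is covered by balls of radius $\tau+1$ around earlier settled vertices. Covering a segment of length $h$ takes at least $d$ such balls. Consequently:

> **(P)** A moved vertex either ends within $h+8$ of its home, or has $d$ earlier settled vertices within $O(1)$ of its home and $d$ earlier settled vertices within $O(1)$ of its final position.

*Step 3: Rigidity during the spreading.* Fix an instant of Step 2. The $n-1$ static vertices are in general position.

For each crowded $i$, there is a set $B_i$ of $d$ static vertices within $O(1)$ of its home. Indeed, take the $d+1$ vertices that were near $p_i$, and discard the moving vertex if it is among them. Either all the others are within $h+8$ of their homes, or (P) supplies the set. For an island vertex, put $B_i=\{i\}$.

Join all static pairs closer than $s+K$, where $K=O(1)$ is large enough for the pairs used below. Let $u$ be a flex of this framework. For each edge $ij$ of $\mathcal G$, the set $B_i\cup B_j$ is a clique, so $u$ agrees on it with a trivial motion $m_{ij}$. If $i$ is crowded, then $m_{ij}=:m_i$ is independent of $j$, by Lemma 1(a).

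Assign the velocity $m_i(p_i)$ to each crowded home and $u_i$ to each island home. On an edge $ij$, both assigned velocities are values of $m_{ij}$. They therefore form a flex of $(\mathcal G,p)$, which is trivial. Subtract this trivial motion from $u$.

Now $u$ vanishes on the islands. For crowded $i$, the motion $m_i$ vanishes at $p_i$ and at the homes of its neighbors. These span $\mathbb R^d$ by Lemma 1(b), so $m_i=0$. Thus $u$ vanishes on every $B_i$.

By general position, a static vertex joined to $d$ other static vertices of zero velocity has zero velocity. A crowded vertex $i$ within $h+8$ of its home belongs to $B_i$ or is joined to all of $B_i$, so its velocity is zero. For the remaining static vertices, use (P) and induction on the order of settlement. Hence the static framework is IR.

The moving vertex is always within $O(1)$ of its home or of a settled vertex, and so within $O(1)$ of some static vertex. At range $s+K+O(1)$ it is joined to that vertex and all its neighbors. By Lemma 1(b) and (c), the whole framework is IR.

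*Step 4: Contraction.* The configuration is now $s_1$-rigid, with $s_1=s+O(1)$. Regard each crowded vertex as the base of its own group. All bases are more than $\tau$ apart. Let $\mathcal H$ be the completion of $\mathcal G_{s_1}$.

Translate each group so that its base moves from $c$ to $\mu c$, with $\mu$ decreasing from $1$ to $1/(d+1)$. Its hull $F$ becomes

$$
F-c+\mu c=\mu F .
$$

These are the hulls of the uniformly scaled configuration, so $\mathcal H$ stays IR by Lemma 4. Its edges are shorter than $\mu(s_1+8)+8$. Different groups stay more than $\mu\tau-8\ge2$ apart.

The final configuration is $\sigma$-loose, with

$$
\sigma=\frac{s_1+8}{d+1}+8,\qquad (d+1)\sigma=s+O(1).
$$

Apply Steps 1–4 to both given configurations, perturb the results into general position, and join them by Lemma 5. ∎

### B. Removal of the Margin for a Common Threshold

Let $d=2$. Define the *rigidity radius* $\beta(p)$ as the minimum, over spanning Laman graphs, of the length of the longest edge. It is continuous and semialgebraic, and $\mathcal G_R(p)$ is rigid exactly when $\beta(p)<R$. The next lemma shows that equal disks cannot jam at a large rigidity radius.

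**Lemma 6.** There is an absolute constant $\beta_0$ with the following property. Any planar configuration $p$ with all distances at least $1$ is joined to one with $\beta\le\beta_0$ by a path on which all distances are at least $1$ and $\beta\le\beta(p)$.

*Proof.* Modulo translations, the two constraints on the path define a compact semialgebraic set. Its component containing $p$ is path-connected. Let $\beta$ now denote the minimum rigidity radius on this component. We must bound $\beta$, and may assume $\beta>1$.

Consider pairs $(q,\mathcal B)$, where $q$ is a minimizer and $\mathcal B$ is a spanning Laman graph whose longest edge has length $\beta$. Call the edges of $\mathcal B$ of length $\beta$ *cables*, and call pairs at distance $1$ *contacts*. Choose $(q,\mathcal B)$ with the fewest cables and, subject to this, the fewest contacts.

*Step 1: Cables are sparse.* Call a pair *short* if its distance is less than $\beta$. No cable is spanned by the short pairs and the other cables. Otherwise these edges would contain a Laman graph with fewer cables. If $Y$ is a vertex set of diameter less than $\beta$, vertex addition then gives:

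> **(C1)** If a cable has one end in $Y$, at most one vertex of $Y$ is closer than $\beta$ to its other end.

If $Y$ and $Y'$ are disjoint sets of diameter less than $\beta$, the number of cables between them is at most

$$
\bigl(2|Y|+2|Y'|-3\bigr)-\bigl(2|Y|-3\bigr)-\bigl(2|Y'|-3\bigr)=3 .
$$

Cables starting in a disk of radius $\beta/4$ end in the concentric annulus with radii $3\beta/4$ and $5\beta/4$. This annulus splits into a bounded number of sets of diameter less than $\beta$. Hence:

> **(C2)** The number of cables with an end in a given disk of radius $\beta/4$ is bounded by an absolute constant.

The minimality of the number of contacts gives:

> **(C3)** If a vertex has a contact and no cable, its contact neighbors do not all lie in a closed half-plane whose boundary passes through it.

Indeed, a small move of that vertex along the outward normal would break all its contacts and preserve the other constraints.

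*Step 2: A large stressed cluster.* No velocity field strictly shortens all cables and strictly lengthens all contacts, since it would reduce $\beta$. By Lemma 3, there are weights $\omega_{ij}\ge0$, not all zero, such that

$$
\sum_{\text{contacts}}\omega_{ij}\langle q_i-q_j,u_i-u_j\rangle=\sum_{\text{cables}}\omega_{ij}\langle q_i-q_j,u_i-u_j\rangle\quad\text{for all }u. \tag{3}
$$

Thus compressed contacts and tensioned cables are in equilibrium. Call an edge *stressed* if its weight is positive. Taking $u=q$ shows that some cable is stressed.

Consider the components of the graph of stressed contacts, including singletons. Suppose that each has diameter less than $\beta/2$. Choose a point $c$ in each component, and give that whole component the velocity $-c$. The left side of (3) is then zero. For a cable $ij$ between components with chosen points $c$ and $c'$,

$$
\langle q_i-q_j,c-c'\rangle\ge\beta^2-\beta\bigl(\|q_i-c\|+\|q_j-c'\|\bigr)>0 .
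$$

The right side of (3) is therefore negative, a contradiction. Hence some component $A$ has diameter at least $\beta/2$.

Choose coordinates in which the origin is the unique highest vertex of $A$. Its stressed contacts push it strictly upward. Some stressed cable at the origin therefore points downward.

*Step 3: Passage to a limit.* Suppose that the lemma is false. Then there is a sequence of such configurations, of any sizes, with $\beta\to\infty$. Their points are $1$-separated. Along a subsequence, the vertex sets converge on bounded regions to a set $X_\infty$, and the components $A$ converge to a subset $A_\infty$. The set $A_\infty$ is unbounded, because $A$ is connected by unit edges and its diameter diverges.

By (C2), we may also assume that each cable end within $\beta/4$ of the origin converges or tends to infinity. Let $a_1,\dots,a_m$ be the limits of the convergent ends, one for each cable. We may assume that the unit vectors pointing from these ends along their cables converge to $e_1,\dots,e_m$. The downward cable gives $a_1=0$, with $e_1$ having nonpositive height.

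If $x\in X_\infty$ and $\langle e_k,x-a_k\rangle>0$, the vertices approximating $x$ are eventually closer than $\beta$ to the far end of cable $k$. By (C1), each of these open half-planes contains at most one point of $X_\infty$. Call such points *exceptional*. All nonexceptional points of $A_\infty$ lie in the convex polygonal set

$$
P=\{x=(x_1,x_2):x_2\le0\}\cap\bigcap_{k=1}^m\{x:\langle e_k,x-a_k\rangle\le0\}.
$$

In particular, $P$ is unbounded. We derive a contradiction in each of two cases.

*Step 4: $P$ has an interior point $z$.* Then $P$ contains no line. Such a line would be horizontal and would force every $e_k$ to be vertical. This would give $e_1=(0,-1)$ and $P\subset\{x_2=0\}$.

The recession cone of $P$ is thus a ray or a wedge of angle less than $\pi$. Let $w$ be its unit bisector. Choose $\vartheta>0$ with $\langle w,y\rangle\ge2\vartheta\|y\|$ on the cone. Define

$$
g(x)=b-\langle w,x\rangle+\vartheta\|x-z\|,\qquad \psi=\max\{g,0\},
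$$

with $b$ so large that $g(a_k)>0$ for all $k$. The function $\psi$ is convex, and $g\to-\infty$ at infinity in $P$. Since $\langle e_k,w\rangle\le0$ and $\langle e_k,a_k-z\rangle>0$,

$$
\langle e_k,\nabla\psi(a_k)\rangle=-\langle e_k,w\rangle+\vartheta\frac{\langle e_k,a_k-z\rangle}{\|a_k-z\|}>0 . \tag{4}
$$

Choose $M>1$ such that $g<-1$ at all points of $A_\infty$ with $\|x\|\ge M-1$. Far along the sequence, $g<0$ at all vertices of $A$ with $M\le\|x\|\le M+2$. Give each vertex of $A$ with $\|x\|\le M+1$ a subgradient of $\psi$ as its velocity. Keep all other vertices at rest.

A stressed contact with a moving end has both ends in $A$ and in the disk of radius $M+1$. It is not shortened, because subgradients of a convex function are monotone. The left side of (3) is therefore nonnegative.

A cable with a moving end is one of the $m$ convergent cables, and its far end is at rest. By (4), it is strictly shortened. This applies to the stressed cable at the origin, so the right side of (3) is negative. This is a contradiction.

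*Step 5: $P$ lies in a line $L$.* At a relative interior point of $P$, all active half-planes have boundary $L$, and both sides occur. At least one of them comes from a cable. Thus one open side $\Pi$ of $L$ contains no nonexceptional point of $X_\infty$.

Take a point of $A_\infty$ more than $3$ from all exceptional points and all $a_k$. Far along the sequence, the corresponding vertex $x$ has a stressed contact and no cable. Its stressed neighbors approach points of $L$ at unit distance, so there are at most two. Equilibrium forces exactly two, in exactly opposite directions.

Any other contact of $x$ makes an angle of at least $60^\circ$ with both of these. The neighbor is then at least $\sqrt3/2$ from their line, which converges to $L$. It cannot lie on the side of $\Pi$ infinitely often, since this would give a nonexceptional point of $X_\infty$ in $\Pi$. Eventually, all contact neighbors of $x$ lie in a closed half-plane whose boundary passes through $x$. This contradicts (C3). ∎

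**Theorem 2.** There is an absolute constant $\kappa$ such that the following holds. Let $d=2$, $n\ge4$, $\delta_{ij}=\delta$ for all pairs, and $R\ge\kappa\delta$. Then $\mathcal S$ is path-connected. Any two of its points are joined by a path in $\mathcal S$ that lies in $\mathcal S_{IR}$ except at finitely many instants.

*Proof.* Put $\kappa=2\beta_0+1+\kappa_2$. Given $p\in\mathcal S$, choose $\delta'\in(\delta,2\delta]$ no larger than its smallest distance. Apply Lemma 6 with unit length $\delta'$. It joins $p$, within $\mathcal S$, to a configuration of rigidity radius at most $2\beta_0\delta$. A small generic perturbation of that configuration is collision-free and $(2\beta_0+1)\delta$-rigid. By Theorem 1, any two such configurations are joined within $\mathcal S_{IR}$. Hence $\mathcal S$ is path-connected.

Since $\mathcal S$ is open, a connecting path can be taken polygonal, with a generic endpoint on every segment. On such a segment, every minor of a rigidity matrix that is not the zero polynomial has finitely many zeros. There are finitely many graphs, and the last assertion follows. ∎

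**Remark 3.** The condition $R>\delta$ alone is not enough. Among four planar points, the largest distance is at least $\sqrt2$ times the smallest. For $n=4$ and $\delta<R\le\sqrt2\delta$, a safe graph therefore misses exactly one edge, and that edge cannot change along a safe path.

### C. Safety and Convergence of the Closed-Loop System

**Theorem 3.** Consider the MAS (1) with $N\ge3$ and $V>\bar v_0$. Suppose that one of the following holds.

1. $\mathcal D=\mathcal S$, all thresholds equal $\delta$, $R\ge\kappa\delta$, and $p(0),q^*\in\mathcal S$.
2. $\mathcal D=\mathcal S_{IR}$, and $p(0)$ and $q^*$ are collision-free and $(R-\kappa_2\delta)$-rigid.

Then the laws (2) solve Problem 1 for all initial headings and all target motions with $\|v_0\|\le\bar v_0$. Moreover, $|w_i|\le V/\ell(t)$.

*Proof.* Theorem 2 or Theorem 1 supplies the path required in Section IV-C. From (1) and (2),

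$$
\dot z_i=v_0+\dot q_i-\dot\ell b_i-\frac V\ell z_i,\qquad \|z_i(0)\|=\ell(0).
$$

Whenever $\|z_i\|\ge\ell$, we have $\frac{d}{dt}(\|z_i\|-\ell)\le\bar v_0+3a-V<0$. Hence $\|z_i\|\le\ell$. This gives both input bounds and the existence of the solution for all time. It also gives $\|p_i-p_0-q_i\|\le2\ell\le\varepsilon$. Thus $p(t)\in\mathcal D$ throughout, and the second objective holds once $q(t)=q^*$. ∎

**Remark 4.** Compared with [1], Theorem 3 allows any initial ordering of the agents and protects all pairs. It needs a larger sensing range and a planned path, and it does not assert velocity matching. The bound on $w_i$ is uniform in time only when $\ell$ has a positive limit.

## VI. A Deadlock Example

The next result shows that the margin in Theorem 1 cannot be dropped, and that Theorem 2 does not extend to arbitrary pair-dependent thresholds.

**Theorem 4.** For every $R>4\delta$ there are a planar team, thresholds $\delta_{ij}\in(0,\delta]$, a pattern $q^*\in\mathcal S_{IR}$ and an initial configuration in $\mathcal S_{IR}$ from which no path in $\mathcal S$ reaches $q^*$.

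*Proof.* We build a star of compressed trusses whose tips are held by indispensable links.

*Construction.* Choose an integer $m\ge6$ such that $\alpha=\pi/m$ satisfies $2R\sin\alpha<\delta/8$. Put $\Lambda=R/\sin\alpha$. Choose an integer $M$ with $h=\Lambda/M\in[\delta/4,\delta/2]$. For small $\epsilon>0$, a *spoke* consists of the points

$$
x_j=(jh,0)\quad(0\le j\le M),\qquad
y_j^\pm=\bigl((j+\tfrac12)h,\ \pm\epsilon(M-j-\tfrac12)^2\bigr)\quad(0\le j<M).
$$

Its struts are $x_jx_{j+1}$, $y_j^\pm x_j$, $y_j^\pm x_{j+1}$ and $y_j^\pm y_{j+1}^\pm$. Take the $m$ rotations of this spoke through multiples of $2\alpha$. They share the vertex $x_0$, which is the target. Add a strut from $y_0^+$ of each spoke to $y_0^-$ of the next. All struts are shorter than $\delta$.

Each spoke is a triangulated strip, and the added struts do not point through $x_0$. The star is therefore IR.

Consecutive tips $x_M$ are $2R$ apart. Place one further agent, a *guard*, midway between each consecutive pair. Call the resulting configuration $\hat p$.

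A point on an adjacent spoke axis, at distance $t\ge h/2$ from the tip, has squared distance $R^2+t^2-2Rt\sin\alpha>R^2$ from the guard. The other spoke axes are at distance at least $\Lambda\cos\alpha\sin3\alpha>R$. The other guards are at distance at least $2R\cos\alpha>R$. For small $\epsilon$, each guard is thus farther than $R$ from every vertex except its two tips.

*A stress on the star.* Add a cable between each pair of consecutive tips. We assign forces with the dihedral symmetry of the star.

The polygonal line $y_0^+,\dots,y_{M-1}^+,x_M$ is inscribed in a parabola. Compress its edges so that each force has horizontal component $1$. At $y_j^+$ with $j\ge1$, the resultant points straight toward the axis. It is balanced by adding equal compressions to $y_j^+x_j$ and $y_j^+x_{j+1}$.

At $y_0^+$, the force still to be supplied is $(1,-c)$ for a small $c>0$. The strut from $x_0$ pushes in a direction of positive slope. The strut from the next spoke pushes along $(\sin\alpha,-\cos\alpha)$. The required force lies in the open cone of these two directions. This remains true after giving $y_0^+x_1$ a small compression.

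On the axis, transverse forces cancel by symmetry. Equilibrium at $x_1,\dots,x_{M-1}$ determines the axial compressions up to a common additive constant. We choose it so that all are positive. The center is balanced by symmetry. Each tip is pushed radially outward, and is balanced by equal tensions in its two cables. Hence Lemma 2 applies to the star.

*The deadlock.* Measure distances between configurations modulo congruence. Choose $\gamma>0$ so small that Lemma 2 applies within distance $\gamma$ of $\hat p$, and that there each guard can sense only its two tips. For small $\eta>0$, give each strut the threshold $(1-\eta)\|\hat p_i-\hat p_j\|$. Give every other pair the threshold $\eta\delta$.

A rigid graph has minimum degree at least two. In a configuration of $\mathcal S$ within distance $\gamma$ of $\hat p$, each guard is therefore within $R$ of both its tips.

Suppose that $\mathcal S$ contained a configuration at distance exactly $\gamma$ for a sequence $\eta\to0$. In a limit of these configurations, no strut would be shorter than in $\hat p$, and consecutive tips would be at most $2R$ apart. By Lemma 2 the star would be congruent to the original one, and the guards would be at the midpoints. The limit would then be at distance $0$, a contradiction. For small $\eta$, no path in $\mathcal S$ can therefore leave the $\gamma$-neighborhood of $\hat p$.

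A sufficiently small generic perturbation of $(1-\eta/2)\hat p$ lies in this neighborhood and in $\mathcal S_{IR}$. It is our initial configuration.

*The pattern.* Every agent has at most six struts. The agents can thus be split into seven nonempty classes with no strut inside a class. Inscribe a regular heptagon in the circle of radius $2\delta$, and place each class at distinct points of the circle near one corner. Number the agents in circular order.

For small $\eta$, this pattern is collision-free. Its sensing graph is complete because $R>4\delta$, so it lies in $\mathcal S_{IR}$. Its diameter is at most $4\delta$, whereas that of $\hat p$ is at least $2R$. It therefore lies outside the neighborhood when $\gamma$ is small. ∎

## VII. Conclusion

This article has studied reachability under simultaneous rigidity maintenance and collision avoidance. For planar teams of at least four members with a common threshold, a sensing range independent of the team size makes every safe pattern reachable from every safe configuration, with rigidity understood generically. An additive range margin preserves infinitesimal rigidity at all times, in every dimension and for pair-dependent thresholds. For such thresholds, deadlocks occur without a margin.

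The constant $\kappa_d$ is large and has not been optimized, and $\kappa$ comes from a compactness argument. Their best values remain open. We also do not know whether the finitely many singular instants in Theorem 2 can always be avoided, or whether the paths can be generated by local feedback.

## References

[1] B. Zheng, Y. Hao, and L. Liu, "Target enclosing control for nonholonomic multi-agent systems with connectivity maintenance and collision avoidance," arXiv:2509.03168, 2025.

[2] F. Mehdifar, C. P. Bechlioulis, F. Hashemzadeh, and M. Baradarannia, "Prescribed performance distance-based formation control of multi-agent systems," *Automatica*, vol. 119, 2020.

[3] P. Ong, B. Capelli, L. Sabattini, and J. Cortés, "Nonsmooth control barrier function design of continuous constraints for network connectivity maintenance," *Automatica*, vol. 156, 2023.

[4] R. K. Williams, A. Gasparri, A. Priolo, and G. S. Sukhatme, "Evaluating network rigidity in realistic systems: Decentralization, asynchronicity, and parallelization," *IEEE Trans. Robot.*, vol. 30, 2014.

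[5] D. Zelazo, A. Franchi, H. H. Bülthoff, and P. Robuffo Giordano, "Decentralized rigidity maintenance control with range measurements for multi-robot systems," *Int. J. Robot. Res.*, vol. 34, 2015.

[6] S. Saharsh and P. Jagtap, "Rigidity-aware formation tracking under sensing range constraints via single control barrier function constraint," arXiv:2608.16115, 2026.

[7] S. Saharsh, V. Talnikar, and P. Jagtap, "Collision-free acquisition of rigid sensing graphs under limited sensing range: A hybrid control barrier function approach for heterogeneous multi-robot systems," arXiv:2607.10170, 2026.

[8] A. Dumitrescu and J. Pach, "Pushing squares around," *Graphs Combin.*, vol. 22, 2006.

[9] H. A. Akitaya, S. P. Fekete, P. Kramer, S. Molaei, C. Rieck, F. Stock, and T. Wallner, "Sliding squares in parallel," arXiv:2412.05523, 2024.

[10] R. Connelly, E. D. Demaine, and G. Rote, "Straightening polygonal arcs and convexifying polygonal cycles," *Discrete Comput. Geom.*, vol. 30, 2003.

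[11] Y. Baryshnikov, P. Bubenik, and M. Kahle, "Min-type Morse theory for configuration spaces of hard spheres," *Int. Math. Res. Not.*, 2014.

[12] L. J. Guibas and F. F. Yao, "On translating a set of rectangles," in *Proc. ACM Symp. Theory Comput.*, 1980.

[13] W. Whiteley, "Some matroids from discrete applied geometry," *Contemp. Math.*, vol. 197, 1996.

[14] R. Connelly, E. D. Demaine, and G. Rote, "Infinitesimally locked self-touching linkages with applications to locked trees," *Contemp. Math.*, vol. 304, 2002.

[15] J. R. T. Lawton, R. W. Beard, and B. J. Young, "A decentralized approach to formation maneuvers," *IEEE Trans. Robot. Autom.*, vol. 19, 2003.

[16] L. Asimow and B. Roth, "The rigidity of graphs, II," *J. Math. Anal. Appl.*, vol. 68, 1979.

[17] B. Roth and W. Whiteley, "Tensegrity frameworks," *Trans. Amer. Math. Soc.*, vol. 265, 1981.
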